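# Asynchronous Multi-Agent Bandits Against a Full-Information Scheduler: A Tight Regret–Communication Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. (2025) give an asynchronous cooperative bandit algorithm whose leading communication cost is linear in the number $M$ of agents, assuming that activations are fixed in advance. We show that this cost cannot be retained when inactive agents are unable to send and the scheduler sees all past rewards, messages and shared randomness. Consider $K$ Bernoulli arms, $T\ge\max\{K,M^2\}$ time slots with one active agent each, and a budget of $B\ge cK\log^2(KM)$ broadcasts, where $c$ is a universal constant. We prove that the minimax regret is

$$\Theta\Big(\sqrt{KT}+\sqrt{MT}\,(K/B)^{1/4}\Big),$$

with no logarithmic gap. For fixed $K$, centralized regret therefore takes $\Theta(M^2)$ messages, whereas $O(M\log M)$ suffice against an oblivious scheduler. The lower bound holds for messages of unlimited length, even if the agents work in consecutive shifts and every change of shift is announced. For two arms with a small gap, we also prove a nearly quadratic lower bound for logarithmic regret.

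## 1 INTRODUCTION

In the asynchronous multi-agent multi-armed bandit model (AMA2B) [1, 2], $M$ agents face the same $K$ arms, and each can pull an arm only when a scheduler activates it. Wang et al. [1] show that near-optimal regret is compatible with a horizon-independent number of messages. Their algorithm SE-AAC-ODC has leading communication cost $O(KM\log\Delta_2^{-1})$, where $\Delta_2$ is the smallest reward gap. They ask for lower bounds that go beyond the $\Omega(M)$ bound for synchronous agents.

Their model lets agents leave at any time, but it requires the departures to be fixed before learning begins [1, footnote 1]. Departures can also respond to events. A hospital may withdraw from a trial because of outcomes that it has not yet reported, and those outcomes are then lost. The reports that do arrive are truthful, but they form a biased sample. This suggests the following question:

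*How many messages does cooperative learning need when the scheduler can choose which unreported observations disappear?*

### 1.1 Overview of Technical Challenges

For a lower bound, the scheduler must hide a small reward gap using fewer than $M$ departures. It cannot alter a reward or intercept a message. Agents may report at unpredictable times, and they can learn from silence and from the departures themselves.

For an algorithm, the difficulty is that each agent can vanish with an unfinished batch. We use short blocks of $\tau$ pulls and report only a random subset of them. Informally, with two arms, the unfinished blocks bias an estimate by $M\sqrt\tau/T$, while $B$ reported blocks have sampling error $1/\sqrt{B\tau}$. Balancing these errors gives regret $\sqrt{MT}/B^{1/4}$.

### 1.2 Contributions

All results concern the model of §2, in which only the active agent can send and $T\ge\max\{K,M^2\}$.

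First, we construct a scheduler that uses departures to keep the likelihood ratios of the unreported data close to one (§3). It forces regret $\Omega(\sqrt{KT}+\sqrt{MT}(K/B)^{1/4})$ for every $B\ge K$. For two arms with gap $T^{-1/4}\le\Delta\le1/M$, and $M$ sufficiently large relative to $\log T$, it also shows that regret $O(\log T/\Delta)$ needs $\Omega(M^2/\log T)$ messages.

Second, we give an algorithm that matches the minimax lower bound up to a universal constant when $B\ge cK\log^2(KM)$ (§4). A different tuning matches the two-arm gap-dependent bound up to a factor $O(\log\Delta^{-1})$.

**Table 1.** Communication cost for two arms.

| Regret target | Oblivious scheduler | Full-information scheduler |
|---|---|---|
| $O(\sqrt T)$ | $O(M\log M)$ (§4.2) | $\Theta(M^2)$ (Thms. 2, 6) |
| $O(\log T/\Delta)$, at $\Delta=M^{-2}$, $T=M^8$ | $O(M\log M)$ [1]† | $\Omega(M^2/\log M)$, $O(M^2)$ (Thms. 3, 7) |

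† This is the rate in [1, Table 1], where inactive agents can answer requests. The detailed bound [1, (6)] adds a term $2KM^3$.

### 1.3 Related Works

Chen et al. [2] introduced on-demand communication for AMA2B, on which [1] builds. The closest communication lower bounds are at most linear in $M$. They are $\Omega(M)$ for synchronous bandits [3], $\Omega(M/\log(T/M))$ for asynchronous linear bandits [4], and $\Omega(dM)$ for $d$-dimensional linear MDPs [5].

The closest algorithm is FedLinUCB [4], in which only the active agent contacts a server. It uses $\tilde O(dM^2)$ contacts for near-centralized regret. For fixed dimension and $M\le B\le M^2$, its analysis gives regret $\tilde O(M\sqrt{T/B})$ with $\tilde O(B)$ contacts. We show that the quadratic cost is necessary against a full-information scheduler, but that the optimal trade-off has a different exponent. At $B=M$ broadcasts and fixed $K$, the optimal regret has order $M^{1/4}\sqrt T$ rather than $\sqrt{MT}$.

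The idea of hiding random outcomes by stopping their owners comes from distributed computing. Aspnes [6] shows that $\Omega(t^2)$ local coins are needed for a shared coin if an adversary can hide $t$ of them. Attiya and Censor [7] prove a tight quadratic step bound for randomized consensus. In our problem samples are plentiful, agreement is not required, and agents choose how many samples each message covers.

Our trimming of likelihood ratios is related to Huber's least favorable pairs [8]. The algorithm borrows median elimination [9], clipped estimation [10], and randomly sampled reports from distributed counting [11].

## 2 MODEL

There are $M\ge2$ agents, $K\ge2$ Bernoulli arms, and a known horizon $T\ge\max\{K,M^2\}$. Arm $k$ has unknown mean $\mu_k$ and gap $\Delta_k=\max_i\mu_i-\mu_k$.

In slot $t$, the scheduler activates one agent $m_t$. This agent pulls an arm $k_t$, observes a fresh reward $X_t$, and may broadcast a finite message of any length. Everyone receives the message before the next slot. Inactive agents cannot send.

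A *full-information scheduler* chooses $m_t$, possibly at random, from all earlier activations, arms, rewards and messages. It may depend on the algorithm and the instance. It sees any shared randomness, but not the agents' private coins. An *oblivious* scheduler fixes all activations in advance.

A *shift scheduler* is a full-information scheduler with $m_1=1$ and $m_{t+1}\in\{m_t,m_t+1\}$. We call an increment a *dismissal*.

**Objective.** The regret and the communication cost are

$$R(T)=\mathbb E\sum_{t=1}^T\Delta_{k_t},\qquad C(T)=\mathbb E\sum_{t=1}^T\mathbb 1\{m_t\text{ sends in slot }t\}.$$

As in the definition of $C(T)$ in [1], a broadcast counts once. An algorithm has *budget* $B$ if $C(T)\le B$ for every instance and scheduler. For a fixed scheduler, $C(T)$ is continuous in the means, so it is equivalent to require this only on instances with a unique best arm.

Our lower bounds use only shift schedulers and allow all agents to observe the schedule as it unfolds. They also apply to point-to-point messages, which broadcasts can simulate. Our algorithms allow any order of activations and do not observe it.

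## 3 LOWER BOUNDS FOR AMA2B

**Design challenges and key ideas.** Suppose the unreported data have likelihood ratios within $O(\eta)$ of one. A message then reveals only $O(\eta^2)$ information. When the ratios drift too far, a dismissal with probability $O(\eta)$ can reset them. We center this operation so that the dismissal itself reveals nothing.

### 3.1 A Likelihood-Trimming Scheduler

Fix an algorithm, a base instance, a set $\mathcal J$ of arms whose base means are $1/2$, and parameters

$$0<3\gamma\le\eta\le1/40.$$

For $k\in\mathcal J$, instance $k$ raises the mean of arm $k$ by $\gamma$. We construct a shift scheduler for each instance, giving laws $\mathbb P_0$ and $\mathbb P_k$. Vectors are indexed by $\mathcal J$, their norm is Euclidean, and products and quotients are coordinatewise.

The *record* $H_t$ contains the shared randomness, $m_1,\dots,m_t$, all earlier messages with their times, and each sender's arms and rewards up to its last message. The *buffer* $\sigma_t$ contains the remaining arms and rewards of agent $m_t$. Once agent $M$ starts, it stays active. From then on we freeze the record and regard the buffer as empty.

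Averaging over private coins, we may describe each decision of an agent by its conditional law given that agent's observations and earlier decisions. These rules are the same in every instance. While $m_t<M$, they depend on the past only through $(H_t,\sigma_t)$.

The construction proceeds by induction on $t$ and maintains

$$\mathbb P_k(\sigma_t=\sigma\mid H_t)=(1+D_k)\,\mathbb P_0(\sigma_t=\sigma\mid H_t),\qquad\|D\|\le3\eta,\tag{1}$$

where $D=D_t(H_t,\sigma)$. An empty buffer has $D=0$. Fix a record with $m_t<M$, and condition on it throughout.

*3.1.1 The pull.* Let $\sigma'=(\sigma_t,k_t,X_t)$, and put

$$\xi_k=2\gamma(2X_t-1)\mathbb 1\{k_t=k\},\qquad U=D+(1+D)\xi.$$

The likelihood ratios of $\sigma'$ are $1+U$, and $\mathbb E_0U=0$.

*3.1.2 The message.* If the agent sends, it is retained, $\sigma'$ enters the record, and the buffer is emptied. Conditional on silence, the likelihood ratios of $\sigma'$ are $1+V$, where

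$$\bar U=\mathbb E_0[U\mid\text{silence}],\qquad V=\frac{U-\bar U}{1+\bar U}.$$

*3.1.3 The dismissal.* Write $\mathbb E'$ for expectation under $\mathbb P_0$ given the record and silence, so that $\mathbb E'V=0$. Define

$$Z=V\mathbb 1\{\|V\|\le\eta\}-\mathbb E'\big[V\mathbb 1\{\|V\|\le\eta\}\big],\qquad Y=V-Z,\qquad h=\|Y\|.$$

After a silent slot, the scheduler dismisses the agent with probability

$$h\quad\text{in the base instance},\qquad\frac{h+Y_k}{1+V_k}\quad\text{in instance }k.\tag{2}$$

A dismissed agent's buffer is discarded and never affects the process again. All quantities in (2) can be computed from what the scheduler sees.

### 3.2 Theoretical Analysis of the Scheduler

Let $C_0$ be the expected number of messages under $\mathbb P_0$, and let $n_0$ be the expected number of pulls of arms in $\mathcal J$ under $\mathbb P_0$. Put $O_t=k_t$ if $m_t<M$, and $O_t=0$ otherwise.

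**Lemma 1.** *The schedulers are well defined and maintain (1). Moreover,*

$$(M-1)\,\mathbb P_0(m_T=M)\le\frac{36\gamma^2n_0}{\eta}+768\eta^2C_0,\tag{3}$$

*and for every $t\le T$,*

$$\sum_{k\in\mathcal J}\mathrm{KL}\big(\mathbb P_0^{O_t},\mathbb P_k^{O_t}\big)\le32\eta^2(C_0+1).\tag{4}$$

**Theorem 2 (Minimax lower bound).** *For every algorithm with budget $B\ge K$, some instance and shift scheduler give*

$$R(T)=\Omega\Big(\sqrt{KT}+\sqrt{MT}\,(K/B)^{1/4}\Big).$$

**Theorem 3 (Gap-dependent lower bound).** *Let $K=2$, $A\ge1$, $M\ge10^5A\log T$ and $T^{-1/4}\le\Delta\le1/M$. Suppose an algorithm has $R(T)\le A\log T/\Delta$ under every shift scheduler on both instances*

$$\big(\tfrac12+\Delta,\ \tfrac12\big)\qquad\text{and}\qquad\big(\tfrac12+\Delta,\ \tfrac12+2\Delta\big).$$

*Then some shift scheduler gives $C(T)=\Omega\big(M^2/(A^2\log T)\big)$ on the first instance.*

**Communication costs discussion.** By Theorem 2, worst-case regret $\rho\sqrt{KT}$ requires $\max\{B,K\}=\Omega(M^2/(K\rho^4))$. For a direct comparison with [1], take $K=2$, $\Delta=M^{-2}$ and $T=M^8$, with $M$ large. The regret bound [1, (5)], including its additive terms, is then $O(\log T/\Delta)$. Meeting it in our model costs $\Omega(M^2/\log M)$ messages. This limits extensions of [1] and does not contradict its results for oblivious schedules.

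**Leader coordination.** In our construction, everyone knows which agent is active. The lower bounds therefore persist even if the leader relay problem of [1, §4.2] is solved perfectly and for free.

#### 3.2.1 Detailed Proof of Lemma 1

Assume (1) at slot $t$, and let $p=\mathbb P_0(\text{send}\mid H_t)$. If $p=1$, omit all terms concerning silence.

**Step 1. Maintain the invariant.** At most one coordinate of $\xi$ is nonzero, so $\|(1+D)\xi\|\le3\gamma\le\eta$. Hence

$$\|U\|,\|\bar U\|\le4\eta,\qquad\|V\|\le\frac{8\eta}{1-4\eta}\le9\eta,\qquad\|Z\|\le2\eta,\qquad h\le11\eta.$$

Since $0\le h+Y_k\le22\eta\le1-9\eta$, the numbers in (2) are probabilities.

Let $q=\mathbb E'h$. Because $\mathbb E'Y=0$,

$$\mathbb P_k(\text{dismissal}\mid H_t,\text{silence})=\mathbb E'[h+Y_k]=q\quad\text{for every }k.\tag{5}$$

Relative to the base law of $\sigma'$ given silence, retained buffers have density $1-h$ in the base instance and $1-h+Z_k$ in instance $k$. Both densities have mass $1-q$. Thus the next deviation is $D_{t+1}=Z/(1-h)$, whose norm is at most $2\eta/(1-11\eta)\le3\eta$. After a message or a dismissal, it is zero. This proves (1).

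**Step 2. Bound the information in the record.** From $\mathbb E_0U=0$ we obtain

$$(1-p)\|\bar U\|=\big\|\mathbb E_0[U\mathbb 1\{\text{send}\}]\big\|\le4\eta p.\tag{6}$$

The next entry of the record has likelihood ratios $1+U$ if a message is sent. By (5), it has ratios $1+\bar U$ after silence, whether or not a dismissal follows.

Use $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$. The linear terms have mean zero. The conditional divergences of this entry, summed over $k$, are therefore at most

$$\mathbb E_0\big[\|U\|^2\mathbb 1\{\text{send}\}\big]+(1-p)\|\bar U\|^2\le32\eta^2p.$$

By the chain rule, the whole record contributes at most $32\eta^2C_0$. By (1), the current buffer adds at most $9\eta^2$. The variable $O_t$ is generated from $(H_t,\sigma_t)$ by the same rule in every instance, so data processing gives (4).

**Step 3. Bound the number of dismissals.** We follow the second moment of $D$ through one slot. Under $\mathbb P_0$, the vector $\xi$ has mean zero given the buffer and the arm. Hence

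$$\mathbb E_0\|U\|^2\le\mathbb E_0\|D\|^2+9\gamma^2\,\mathbb P_0(k_t\in\mathcal J).\tag{7}$$

Centering does not increase a second moment, and $(1-y)^{-2}\le1+3y$ on $[0,1/10]$. With (6), this gives

$$(1-p)\mathbb E'\|V\|^2\le(1+3\|\bar U\|)(1-p)\mathbb E'\|U\|^2\le\mathbb E_0\|U\|^2+192\eta^3p.\tag{8}$$

Let $V^+=V\mathbb 1\{\|V\|>\eta\}$. Then $Y=V^+-\mathbb E'V^+$, so $q\le2\mathbb E'\|V^+\|$. Consequently,

$$\mathbb E'\|Z\|^2\le\mathbb E'\|V\|^2-\mathbb E'\|V^+\|^2\le\mathbb E'\|V\|^2-\eta q/2.$$

Using $1/(1-h)\le1+2h$, we find

$$\mathbb E'\|D_{t+1}\|^2=\mathbb E'\frac{\|Z\|^2}{1-h}\le\mathbb E'\|Z\|^2+8\eta^2q\le\mathbb E'\|V\|^2-\eta q/4.\tag{9}$$

Multiply (9) by $1-p$ and combine it with (7) and (8). Then average over the record and sum over slots. Since $D_1=0$,

$$\frac\eta4\,\mathbb E_0[\text{number of dismissals}]\le9\gamma^2n_0+192\eta^3C_0.$$

Reaching agent $M$ takes $M-1$ dismissals, which proves (3). ∎

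#### 3.2.2 Detailed Proof of Theorem 2

For $T\ge K$, every single-agent algorithm has regret $\Omega(\sqrt{KT})$ on some Bernoulli instance [12, Theorem 5.1 and its proof]. This gives the first term, which dominates if $B\ge M^2/K$.

Now assume $K\le B<M^2/K$, so that $K<M$. Let all base means be $1/2$, let $\mathcal J$ contain all arms, and set

$$\eta=\frac1{200}\sqrt{\frac KB},\qquad\gamma^2=\frac{\eta M}{1000T}.$$

We have $\eta\ge1/(100M)\ge M/(100T)$, so $3\gamma\le\eta$. The right side of (3) is at most $0.036M+0.02K\le(M-1)/8$. Thus $\mathbb P_0(O_t=0)\le1/8$ for all $t$.

By (4), the average divergence over $k$ is at most $64\eta^2B/K=0.0016$. Pinsker's and Jensen's inequalities bound the average total variation distance by $1/8$. Therefore

$$\frac1K\sum_k\mathbb P_k\big(O_t\notin\{0,k\}\big)\ge\Big(1-\frac1K\Big)\frac78-\frac18\ge\frac14.$$

Summing over $t$, some instance $k$ has

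$$R(T)\ge\gamma T/4\ge\sqrt{MT}\,(K/B)^{1/4}/2000.\qquad∎$$

#### 3.2.3 Detailed Proof of Theorem 3

Use the first instance as the base, with $\mathcal J=\{2\}$, $\gamma=2\Delta$ and $\eta=2400A\log T/M$. The hypotheses give $3\gamma\le\eta\le1/40$ and $n_0\le A\log T/\Delta^2$.

Suppose that $32\eta^2(C_0+1)\le(\log T)/8$. The right side of (3) is then at most $0.06M+3\log T\le(M-1)/4$.

Draw $t$ uniformly from the $T$ slots. In either instance, the probability of pulling the worse arm at $t$ is at most

$$A\log T/(\Delta^2T)\le10^{-5}T^{-1/4}.$$

Hence $x=\mathbb P_0(O_t=1)\ge2/3$, while $y=\mathbb P_2(O_t=1)\le10^{-5}T^{-1/4}$. Their binary divergence satisfies

$$\mathrm{kl}(x,y)\ge x\log(1/y)-\log2\ge(\log T)/6.$$

By convexity and data processing, this contradicts (4). Thus $C_0+1>\log T/(256\eta^2)$. The right side exceeds 2, so $C_0\ge\log T/(512\eta^2)=\Omega(M^2/(A^2\log T))$. ∎

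## 4 A MATCHING ALGORITHM FOR AMA2B

We combine *sampled block reports* (SBR), which limit selection bias, with median elimination (ME), which avoids a union bound over the arms. In the analysis, arm 1 is optimal and $\Delta_2$ is the smallest gap among the other arms.

### 4.1 ME-SBR: A Fully Distributed Bandit Algorithm

*4.1.1 Sampled block reports.* The subroutine receives:

- a set $W$ of $n\ge2$ arms;
- a level $v\in[0,1]$ and a scale $\varepsilon\in\{1/2,1/4,\dots\}$;
- an accuracy $a\in(0,1)$ and parameters $w,\ell\ge1$ with $aw\ge\varepsilon$.

Let $\Pi$ be the projection onto $[v-2\varepsilon,v+2\varepsilon]\cap[0,1]$. Set

$$L=\lceil2M/n\rceil,\qquad\tau=\lceil(aw)^{-2}\rceil,\qquad f=\min\{1,\ell w/L\},\qquad r=\lceil256\ell w^2\rceil.$$

A *block* consists of $\tau$ pulls of one arm by one agent. If its rewards sum to $y$, its *score* $z(y)$ is $(y-\tau v)/(5\sqrt\tau)$ clipped to $[-1,1]$. Let $F(\mu)=\mathbb E\,z(\mathrm{Bin}(\tau,\mu))$. Since $z$ is nondecreasing and nonconstant, $F$ is an increasing bijection from $[0,1]$ to $[z(0),z(\tau)]$.

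> **Algorithm 1: SBR**
>
> 1. Open all arms of $W$. Assign each agent to an arm by a fixed rule, with at most $L$ agents per arm.
> 2. The active agent pulls its assigned arm. If this completes a block, it tosses a fresh coin in the same slot. With probability $f$ it broadcasts the score. Otherwise it discards the block.
> 3. When arm $k$ has $r$ reported scores, with average $\bar z$, close it and set $\hat\mu_k=\Pi(F^{-1}(\bar z))$.
> 4. Stop when $\lfloor n/2\rfloor+1$ arms are closed. Until then, the agents of a closed arm abandon their blocks and move to open arms by a fixed rule, keeping at most $L$ agents per arm.

At least $n/2$ arms are open until the subroutine stops, so the assignments exist. Every agent can compute them from the broadcasts.

If $aw>1$, we instead use *direct sampling*. The first $\lfloor n/2\rfloor+1$ arms are each pulled $\lceil\ell/a^2\rceil$ times, with every reward broadcast. These arms are closed, and their estimates are their sample means projected by $\Pi$.

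*4.1.2 One elimination phase.* A phase receives a candidate set $S$, a level $v$, a scale $\varepsilon$, and parameters $N\ge|S|$, $u\ge1$ and $\delta\le1/2$. If $|S|=1$, it does nothing and declares that arm the winner.

> **Algorithm 2: Phase**
>
> 1. Set $W=S$.
> 2. While $|W|\ge2$, put $x=|W|/N$ and run SBR with
> $$a=\varepsilon x^{1/10}/400,\qquad w=400ux^{-2/5},\qquad\ell=\log\frac{10}{\delta x}.$$
> Remove from $W$ the half of the closed arms with the lowest estimates, rounding down.
> 3. The remaining arm is the *winner*. Let $v'$ be its latest estimate. Return $v'$ and the set $S'$ of arms in $S$ whose latest estimate is at least $v'-\varepsilon/2$.

*4.1.3 The complete algorithm.* Let $c$ be a large universal constant. A *pass* over $K$ arms uses

$$u=\sqrt{B/(cK)},\qquad\Lambda=K+M/u,\qquad\varepsilon_j=2^{-j}.$$

Let $J\ge1$ be the smallest integer with $\varepsilon_J\le\sqrt{\Lambda/T}$. Starting from all arms and $v=1/2$, run phases $j=1,\dots,J$, each on the output of the previous one. With $d=J-j$, phase $j$ has scale $\varepsilon_j$ and parameters

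$$N=K,\qquad u_j=\max\{1,u2^{-d/2}\},\qquad\delta_j=2^{-10-3d}.$$

Phases with $d\ge2\log_2(KM)$ are *private*. Each agent runs its own copy of them, using direct sampling without messages. The first agent to finish broadcasts its candidate set, level and winners. Everyone adopts these, and the remaining phases are *joint*.

ME-SBR makes one pass over all arms. The winners of its last $\lceil\log_2K\rceil$ phases, or of all phases if there are fewer, are the *finalists*. If there are $K'\ge2$ distinct finalists, it makes a second pass over them with $K'$ in place of $K$. It then pulls the last winner until time $T$.

### 4.2 Theoretical Analysis of ME-SBR

Call an arm *misestimated* if it is closed with $|\hat\mu_k-\Pi(\mu_k)|>a$. The following lemmas are proved in Appendix A. They hold for every full-information scheduler, conditionally on the history at the start of the call.

**Lemma 4.** *In a call to SBR, each arm is misestimated with probability at most $2e^{-\ell}$. It causes $O(\ell w^2)$ messages in every run and is pulled $O((\ell+M/(nw))/a^2)$ times in expectation. Direct sampling pulls it $O(\ell/a^2)$ times.*

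**Lemma 5.** *Consider a phase with $|S|\ge2$, and let $Q=(N^{-1}\sum_{k\in S}\Delta_k^{10})^{1/10}$.*

*(i) It sends $O(Nu^2\log\delta^{-1})$ messages. Its expected regret is $O\big(Q(N\log\delta^{-1}+M/u)/\varepsilon^2\big)$. The term $M/u$ is absent if it uses only direct sampling.*

*(ii) Each fixed arm is ever misestimated with probability at most $\delta$.*

*(iii) There is a failure event of probability at most $6\delta$, which occurs only if some arm is misestimated. Suppose that $1\in S$, $|v-\mu_1|\le\varepsilon$, and the phase does not fail. Then $1\in S'$, $|v'-\mu_1|\le\varepsilon/2$, the winner has gap below $\varepsilon$, and every $k\in S'$ with $\Delta_k\ge\varepsilon$ was misestimated.*

**Theorem 6 (Minimax upper bound).** *If $B\ge cK\log^2(KM)$, ME-SBR sends at most $B$ messages in every run. For every instance and full-information scheduler,*

$$R(T)=O\Big(\sqrt{KT}+\sqrt{MT}\,(K/B)^{1/4}\Big).$$

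**Theorem 7 (Gap-dependent upper bound).** *Starting from all arms and $v=1/2$, run joint phases at scales $\varepsilon_j=2^{-j}$ with*

$$N=|S|,\qquad\delta=T^{-3},\qquad u=\max\{1,M/(N\log T)\}.$$

*Once a single candidate remains, pull it until time $T$. If the best arm is unique, then for every full-information scheduler,*

$$R(T)=O\Big(\sum_{k>1}\frac{\log T}{\Delta_k}\Big),\qquad C(T)=O\Big(\Big(K\log T+\frac{M^2}{\log T}\Big)\log\frac2{\Delta_2}\Big).$$

**Comparison with oblivious schedules.** Against an oblivious scheduler, modify SBR as follows. Use blocks of length $\lceil\ell/(a^2L)\rceil$ and report every block sum. Close an arm once $\ell/a^2$ of its pulls are reported, and use the projected sample mean. Which pulls are reported is then fixed at the start of the call, so Hoeffding's inequality gives the error bound of Lemma 4.

Each arm now takes $O(\ell/a^2)$ pulls and at most $L$ messages. The proof of Theorem 6 applies with $\Lambda=K$. It gives regret $O(\sqrt{KT})$ with $O((K+M\log K)\log(KM))$ messages. The quadratic cost is therefore not caused by silent inactive agents alone.

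#### 4.2.1 Detailed Proof of Theorem 6

We first analyze one pass, letting it run to completion beyond time $T$ if necessary. Since $\Lambda\le2T$, we have $\varepsilon_J=\Theta(\sqrt{\Lambda/T})$. Thus

$$T\varepsilon_J=\Theta(g(K)),\qquad g(K):=\sqrt{KT}+\sqrt{MT}\,(K/B)^{1/4}.$$

**Step 1. Bound the communication.** By Lemma 5(i), the number of messages is

$$1+\sum_{0\le d<2\log_2(KM)}O\big(K(1+d)(1+u^22^{-d})\big)=O\big(K\log^2(KM)+Ku^2\big).$$

This is at most $B/2$ if $c$ is large enough.

**Step 2. Control the gaps of the candidates.** Generate all $M$ private runs in advance from independent reward streams. The scheduler determines only how much of each run is executed and which run is adopted. Joint phases use fresh rewards.

Declare a private phase to have failed if any arm is misestimated in any of its $M$ copies. Given the earlier phases, this has probability at most $KM\delta_j\le2^{d/2}\delta_j$. Hence every phase, private or joint, fails with conditional probability at most $4^{-d}$.

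Let $G_j$ be the event that no phase before $j$ fails. Let $S_j$ be the candidate set of phase $j$, and let $Q_j$ be its value of $Q$, maximized over the copies if the phase is private. The sequence $Q_j$ is nonincreasing. We claim that

$$\mathbb E[Q_j\mathbb 1_{G_j}]\le2\varepsilon_j.\tag{10}$$

For a private phase, Lemma 5(iii) shows that all candidates have gap at most $2\varepsilon_j$ on $G_j$.

For a joint phase, fix an arm with $\Delta_k>2\varepsilon_j$. At least $\log_2(\Delta_k/(2\varepsilon_j))$ earlier phases have scale at most $\Delta_k$. To survive on $G_j$, the arm must be misestimated in all of them. This is impossible on $G_j$ in a private phase, and it has conditional probability at most $2^{-10}$ in a joint phase. Therefore

$$\mathbb P(G_j,\ k\in S_j)\le(2\varepsilon_j/\Delta_k)^{10}.$$

It follows that $\mathbb E[Q_j^{10}\mathbb 1_{G_j}]\le(2\varepsilon_j)^{10}$, and Jensen's inequality gives (10).

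Splitting according to the first failed phase now yields

$$\mathbb EQ_j\le2\varepsilon_j+\sum_{i<j}2\varepsilon_i4^{-(J-i)}=O(\varepsilon_j).\tag{11}$$

**Step 3. Bound the regret within a pass.** Joint phases satisfy $M/u_j\le2^{d/2}M/u$. Private phases have $M\le2^{d/2}$ copies. In both cases, Lemma 5(i) and (11) bound the expected regret of phase $j$ by

$$O\big((1+d)2^{d/2}\Lambda/\varepsilon_j\big)=O\big((1+d)2^{-d/2}\,T\varepsilon_J\big).$$

The sum over phases is $O(g(K))$.

**Step 4. Bound the gaps of the winners.** Consider the best of the winners of the last $s\ge1$ phases. If no phase fails, its gap is at most $\varepsilon_J$. Otherwise, let $j=J-d$ be the first failed phase.

- If $d\le s-2$, the gap is at most $2\varepsilon_j$. Indeed, either $j=1$ or the winner of phase $j-1$ is included.
- If $d\ge s-1$, the last winner belongs to $S_j$, so the gap is at most $K^{1/10}Q_j$.

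By (10) and the failure probabilities, the expected gap is

$$O\big((1+K^{1/10}2^{-s})\,\varepsilon_J\big).\tag{12}$$

**Step 5. Combine the passes.** The first pass costs $O(g(K))$. By (12) with $s=\lceil\log_2K\rceil$, the best finalist has expected gap $O(g(K)/T)$.

Measure all later regret relative to that finalist. Step 3 and (12) with $s=1$ bound the cost of the second pass and the final commitment by $O((K')^{1/10}g(K'))$. Since $g(K')\le(K'/K)^{1/4}g(K)$ and $K'\le\lceil\log_2K\rceil$, this is $O(g(K))$. By Step 1, the two passes send at most $B$ messages. ∎

#### 4.2.2 Detailed Proof of Theorem 7

At most $T$ phases make a pull within the horizon. By Lemma 5(ii), the probability of any misestimate is at most $KT\cdot T^{-3}\le1/T$. This event contributes at most 1 to each of $R(T)$ and $C(T)$.

If there is no misestimate before phase $j$, then $1\in S_j$ and all candidates have gap at most $2\varepsilon_j$. The phase is executed only if $|S_j|\ge2$. In that case,

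$$j\le\log_2(2/\Delta_2),\qquad|S_j|\le2\,\#\{k>1:\Delta_k\le2\varepsilon_j\}.$$

By Lemma 5(i), the phase has expected regret $O(|S_j|\log T/\varepsilon_j)$ and sends $O(K\log T+M^2/\log T)$ messages. Sum over $j$, using $\sum_{j:2\varepsilon_j\ge\Delta_k}\varepsilon_j^{-1}\le4/\Delta_k$. ∎

## 5 CONCLUSION AND FUTURE DIRECTIONS

For $T\ge\max\{K,M^2\}$ and $B\ge cK\log^2(KM)$, Theorems 2 and 6 determine the minimax regret when only active agents can send and the scheduler has full information. The exponent $1/4$ reflects the balance between sampling error and the bias from lost observations.

Three questions remain open here. Our upper bound does not cover budgets below $cK\log^2(KM)$. The two-arm gap-dependent bounds differ by a factor of order $\log\Delta^{-1}$. Finally, our scheduler reads the messages and the shared randomness, so the lower bounds do not cover agents who share a secret key.

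## REFERENCES

[1] X. Wang, Y.-Z. J. Chen, X. Liu, L. Yang, M. Hajiesmaili, D. Towsley, and J. C. S. Lui. 2025. Asynchronous multi-agent bandits: Fully distributed vs. leader-coordinated algorithms. *Proc. ACM Meas. Anal. Comput. Syst.* 9(1), Article 3.

[2] Y.-Z. J. Chen, L. Yang, X. Wang, X. Liu, M. Hajiesmaili, J. C. S. Lui, and D. Towsley. 2023. On-demand communication for asynchronous multi-agent bandits. *AISTATS*.

[3] Y. Wang, J. Hu, X. Chen, and L. Wang. 2020. Distributed bandit learning: Near-optimal regret with efficient communication. *ICLR*.

[4] J. He, T. Wang, Y. Min, and Q. Gu. 2022. A simple and provably efficient algorithm for asynchronous federated contextual linear bandits. *NeurIPS*.

[5] Y. Min, J. He, T. Wang, and Q. Gu. 2023. Cooperative multi-agent reinforcement learning: Asynchronous communication and linear function approximation. *ICML*.

[6] J. Aspnes. 1998. Lower bounds for distributed coin-flipping and randomized consensus. *J. ACM* 45(3), 415–450.

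[7] H. Attiya and K. Censor. 2008. Tight bounds for asynchronous randomized consensus. *J. ACM* 55(5).

[8] P. J. Huber. 1965. A robust version of the probability ratio test. *Ann. Math. Statist.* 36(6), 1753–1758.

[9] E. Even-Dar, S. Mannor, and Y. Mansour. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7, 1079–1105.

[10] P. J. Huber. 1964. Robust estimation of a location parameter. *Ann. Math. Statist.* 35(1), 73–101.

[11] Z. Huang, K. Yi, and Q. Zhang. 2012. Randomized algorithms for tracking distributed count, frequencies, and ranks. *PODS*.

[12] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. 2002. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32(1), 48–77.

## A DEFERRED PROOFS FOR ME-SBR

### A.1 Proof of Lemma 4

For direct sampling, the error bound is Hoeffding's inequality and the pull bound is immediate. The message bound follows from $1/a<w$. Now assume $aw\le1$, and fix an arm $k$.

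**Step 1. Bound the cost.** The arm causes at most $r=O(\ell w^2)$ messages. Each completed block is reported with conditional probability $f$, so the expected number of completed blocks is at most $r/f$.

No agent leaves the arm before it closes or the call ends. Hence at most $L$ of its blocks are unfinished. Since $\tau\le2/(aw)^2$, its expected number of pulls is at most

$$\tau(r/f+L)=O\big((\ell+L/w)/a^2\big)=O\big((\ell+M/(nw))/a^2\big).$$

**Step 2. Concentrate the reported scores.** Put $\lambda=1/(16w)$. For a block with score $z$, let

$$\Gamma=\lambda(z-F(\mu_k))-\lambda^2/2.$$

Then $\Gamma\ge-3\lambda$, and Hoeffding's lemma gives $\mathbb Ee^\Gamma\le1$ for a fresh block. Associate a factor with each started block of arm $k$:

- $e^\Gamma$ if it was completed and reported;
- $1$ if it was completed and discarded;
- $1-f+f\,\mathbb E[e^\Gamma\mid\text{its rewards so far}]$ if it is unfinished, where the missing rewards are taken to be fresh samples.

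Let $\Phi$ be the product of these factors, initially 1. Starting a block introduces a factor of at most 1. Revealing a block's next reward, together with the reporting coin if the block ends, preserves its factor in conditional expectation. The scheduler chooses the agent before these random variables are drawn. Thus $\Phi$ is a nonnegative supermartingale under every scheduler.

By Ville's inequality, $\Phi<e^\ell$ at all times with probability at least $1-e^{-\ell}$. By convexity, each unfinished factor is at least $1-f+fe^{-3\lambda}\ge e^{-3\lambda f}$. If the arm closes, it follows that

$$\bar z-F(\mu_k)\le\frac\lambda2+\frac{\ell}{\lambda r}+\frac{3fL}{r}\le2\lambda,$$

where we used $r\ge256\ell w^2$ and $fL\le\ell w$. The same argument applies to $-z$. So, except with probability $2e^{-\ell}$, closing the arm implies

$$|\bar z-F(\mu_k)|\le1/(8w).\tag{13}$$

**Step 3. Convert scores to means.** For $\zeta\sim\mathrm{Bin}(\tau-1,\mu)$,

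$$F'(\mu)=\tau\,\mathbb E[z(\zeta+1)-z(\zeta)].$$

Since $aw\ge\varepsilon$ and $\varepsilon^{-2}$ is an integer, $\tau\le\varepsilon^{-2}$. If $|\mu-v|\le2\varepsilon$, then

$$|\mathbb E\zeta-\tau v|\le2\varepsilon\tau+1\le3\sqrt\tau.$$

By Chebyshev's inequality, $|\zeta-\mathbb E\zeta|\le\sqrt\tau$ with probability at least $3/4$. On that event, neither $z(\zeta)$ nor $z(\zeta+1)$ is changed by clipping. Hence $F'\ge3\sqrt\tau/20\ge1/(8aw)$ on the range of $\Pi$.

As $F$ is increasing everywhere, (13) gives

$$|\hat\mu_k-\Pi(\mu_k)|\le8aw\,|\bar z-F(\mu_k)|\le a.\qquad∎$$

### A.2 Proof of Lemma 5

Each call has $aw=\varepsilon ux^{-3/10}\ge\varepsilon$, so Lemma 4 applies. Each iteration removes at least one fifth of $W$. Thus $x\le(4/5)^i$ in iteration $i=0,1,\dots$, and summing over the iterations gives

$$\sum x\le5,\qquad\sum a\le\varepsilon/8.$$

**Part (i).** An iteration with $n=Nx$ arms sends $O(n\ell w^2)=O(Nu^2\ell x^{1/5})$ messages. The power mean inequality gives $\sum_{k\in W}\Delta_k\le nQx^{-1/10}$. The expected regret of the iteration is therefore

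$$O\Big(\frac{Q}{\varepsilon^2}\Big(N\ell x^{7/10}+\frac Mu\,x^{1/10}\Big)\Big).$$

Since $x$ decreases geometrically and $\ell=\log(10/(\delta x))$, both bounds sum as claimed.

**Part (ii).** An arm is misestimated in an iteration with probability at most $2e^{-\ell}=\delta x/5$. These probabilities sum to at most $\delta$.

**Part (iii).** Put $\nu_k=\Pi(\mu_k)$. At the start of an iteration, choose $b\in W$ maximizing $\nu_k$. Call the iteration *bad* if $b$ is misestimated in it, or if at least $n/4$ arms are. By Markov's inequality, this has probability at most $\delta x/5+4\delta x/5=\delta x$.

The phase *fails* if some iteration is bad or arm 1 is ever misestimated. This has probability at most $6\delta$.

Assume the hypotheses of (iii). Then $\nu_1=\mu_1$, and $\Delta_k\ge\varepsilon$ implies $\nu_k\le\mu_1-\varepsilon$.

Each iteration retains at least $n/4$ closed arms, so it retains one that is accurately estimated. If $b$ is removed, this retained arm has $\nu_k\ge\nu_b-2a$. The maximum of $\nu$ over $W$ therefore falls by at most $2a$ per iteration. The winner has $\nu_k\ge\mu_1-\varepsilon/4$, so its gap is below $\varepsilon$.

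The last iteration has two arms, and both are closed and accurately estimated. Thus $v'$ is within $a$ of the larger of their $\nu$ values, which gives $|v'-\mu_1|\le\varepsilon/4$.

Every arm of $S$ receives an estimate during the phase. The latest estimate of arm 1 is at least $\mu_1-\varepsilon/8\ge v'-3\varepsilon/8$, so $1\in S'$. An arm with $\Delta_k\ge\varepsilon$ that was never misestimated has latest estimate at most $\mu_1-7\varepsilon/8\le v'-5\varepsilon/8$, so it is not in $S'$. ∎
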